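# Minimax-Regret Reinforcement Learning for Linear MDPs Without Storing States or Enumerating Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

George John, Bhattacharyya, Maniu, Myrisiotis, and Wu (2024) learn a linear MDP over $K$ episodes in time $O_d(|\mathcal A|K^{1+\rho})$ and space $O_d(|\mathcal A|K^\rho)$, with regret $\widetilde O_d(K^{1-\rho/2})$. We give an algorithm whose space and time per step are polylogarithmic in $K$ and independent of $|\mathcal A|$. It accesses actions only by linear optimization at the current state. For every $\alpha\in[0,1/2]$, its leading regret term is $\widetilde O(d^{3/2-\alpha}\sqrt{H^3K})$ on every fixed sequence of initial states, and $\widetilde O(d^{3/2+\alpha}\sqrt{H^3K})$ when these states are chosen adaptively. At $\alpha=1/2$ the first bound is the minimax rate. We also prove that, with this access to actions, the trade-off between the two exponents of $d$ is optimal.

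## 1 Introduction

A reinforcement learning (RL) agent must improve its behavior from its own experience. Its success is measured by regret, the reward it loses against an optimal policy. Whether it can be deployed also depends on how much it must remember and how long it takes to act.

Linear MDPs, with feature dimension $d$ and horizon $H$, are the basic model for studying these questions on large state spaces. LSVI-UCB [JYWJ20] has regret $\widetilde O(d^{3/2}H^2\sqrt K)$. LSVI-UCB++ [HZZG23] lowers the leading term to $\widetilde O(d\sqrt{H^3K})$, which is optimal [ZGS21]. Both algorithms keep all past transitions and scan the action set $\mathcal A$.

George John et al. [GBM+24] save space by erasing the data every $K^\rho$ episodes, which raises the regret to $\widetilde O_d(K^{1-\rho/2})$. For i.i.d. initial states, Zanette and Wainwright [ZW22] obtain space $\widetilde O(d^3H^2)$ and regret $\widetilde O(d^{3/2}\mathrm{poly}(H)\sqrt K)$. These two algorithms also scan $\mathcal A$. That is infeasible when actions are paths or matchings, even though linear functions are easy to maximize over such sets.

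### 1.1 Our Contributions

We allow adversarial initial states, as [GBM+24] do, and access actions through a linear optimization oracle at the current state.

1. We give a streaming form of LSVI that stores no states (Proposition 2). It achieves regret $\widetilde O_d(\sqrt K)$ with polylogarithmic space and $\widetilde O_d(K)$ oracle calls.
2. Our main result, Theorem 3, keeps these resource bounds and sharpens the regret. A single algorithm has leading term $\widetilde O(d^{3/2-\alpha}\sqrt{H^3K})$ against oblivious adversaries and $\widetilde O(d^{3/2+\alpha}\sqrt{H^3K})$ against adaptive ones. We know of no published algorithm for linear MDPs that attains the minimax rate through such an oracle, even with unlimited space.
3. We prove that the product of the two regrets must be $\widetilde\Omega(d^3H^2K)$ for every learner that makes polynomially many such calls (Theorem 8). So, for fixed $H$, attaining $d\sqrt K$ against oblivious adversaries forces $d^2\sqrt K$ against adaptive ones.

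Our upper bound on the product exceeds the lower bound by a factor $H$. Our lower-order term is large: it is dominated for all $\alpha$ once $K\ge d^{54}H^{51}$. Our space bound is also a larger polynomial in $d$ and $H$ than that of [ZW22].

### 1.2 Paper Outline

Section 2 discusses the techniques we build on, and Section 3 fixes the model. Section 4 contains the algorithms, their guarantees, and the lower bound. Section 5 lists open problems. Appendix A proves four lemmas used for Theorem 3.

## 2 Other Related Work

**Linear MDPs.** LSVI-PHE [ICN+21] takes a maximum over Gaussian perturbations, as we do, and needs only linear optimization. It revisits all stored states and has regret $\widetilde O(d^{3/2}H^2\sqrt K)$. We weight samples by variance, following [ZGS21, HZZG23], and by uncertainty, following [HZZG22].

**Bandits.** The replacement of an ellipsoid by a cross-polytope is from [DHK08], and determinant doubling is from [APS11]. Splitting data into levels to regain independence goes back to [Aue02]. The closest work to our use of levels is Gopalan's [Gop26]. He attains regret $O(d\sqrt K)$ with an oracle for a bandit with one fixed action set. Each of his stages uses the estimate of the previous stage, whose error is compared with a Gaussian through a convex potential. We use the same principle, but our levels run concurrently and must plan under unknown transitions.

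**Frozen targets.** Streaming regression against frozen targets is used in [ZW22]. Our first algorithm also draws on delayed Q-learning [SLW+06] and on learners that either certify an answer or ask for data [LLW08]. Settling a coarse reference value and learning only the residual is the idea of [ZZJ20].

**Adaptivity.** Jin [Jin26] proves statistical lower bounds for bandits with adaptive action sets by aligning a good action with the learner's posterior error. We combine this idea with the fact that a ball can hide a long spike from an oracle [BGK+01].

## 3 Preliminaries

We write $\|x\|_M=(x^\top Mx)^{1/2}$ and $x_+=\max(x,0)$. For a finite set $\mathcal V\subset\mathbb R^d$, let $\mathcal V(x)=\max_{v\in\mathcal V}\langle x,v\rangle$.

For $M\succ0$, let $F_M$ be the Cholesky factor with $F_MF_M^\top=M^{-1}$. Let $\mathcal X_M$ consist of the $2d$ columns of $\pm\sqrt d\,F_M$. Then
$$\|x\|_{M^{-1}}\le\mathcal X_M(x)\le\sqrt d\,\|x\|_{M^{-1}}.\tag{1}$$

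Fix $\delta\in(0,1/2)$ and put $\iota=\log(2dHK/\delta)$. The notation $\widetilde O$ hides powers of $\iota$, and a subscript $d$ also hides factors depending on $d$ and $H$. The symbols $c_0,c_1,\dots$ are sufficiently large absolute constants, chosen in this order.

Concentration inequalities are applied with failure probability $\delta'=e^{-c_0\iota}$. The phrase "with high probability" includes a union bound over polynomially many steps, levels, and starting episodes. The total failure probability is then at most $\delta$.

**Lemma 1 (Standard inequalities).** Each of (a)–(c) holds with probability at least $1-2e^{-t}$, for all $j$ simultaneously. Sums run over $i\le j$.

(a) Let $X_i\in[0,B]$ be adapted, with conditional means $\bar X_i$, and let $\eta\in(0,1]$. Each of $\sum X_i$ and $\sum\bar X_i$ is at most $1+\eta$ times the other, plus $2Bt/\eta$.

(b) Martingale differences with $|X_i|\le1$ satisfy $\sum X_i\le\sum\mathbf E[X_i^2\mid\text{past}]+t$.

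(c) Let $x_i$ be predictable with $\|x_i\|\le1$, and let $\eta_i$ be martingale differences with $|\eta_i|\le B$. For $M=I+\sum x_ix_i^\top$, we have $\|\sum x_i\eta_i\|^2_{M^{-1}}\le B^2(d\log(1+j)+2t)$.

(d) Deterministically, if $M_0\succ0$ and $M_i=M_{i-1}+x_ix_i^\top$, then $\sum\min(1,\|x_i\|^2_{M_{i-1}^{-1}})\le2\log(\det M_j/\det M_0)$. Also, $\det M_j\le2\det M_0$ implies $M_j\preceq2M_0$.

Parts (a) and (b) are the usual exponential supermartingale bounds. For (c) and (d), see [APS11].

### 3.1 Markov Decision Processes (MDPs)

The action set is finite. A *linear MDP* has features $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|\le1$. Its mean rewards and transitions satisfy
$$r_h(s,a)=\langle\phi(s,a),\theta_h\rangle,\qquad \mathbb P_hf(s,a):=\mathbf E[f(s_{h+1})\mid s_h=s,a_h=a]=\langle\phi(s,a),\mu_hf\rangle.$$
Here $\|\theta_h\|\le\sqrt d$, and $\mu_h$ is a vector of signed measures with $\|\mu_hf\|\le\sqrt d\|f\|_\infty$. The observed reward $\hat r_h$ lies in $[0,1]$.

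Let $V_h^*,Q_h^*$ be the optimal value functions, and let $\Delta_h(s,a)=V_h^*(s)-Q_h^*(s,a)$. All value-like functions are zero at step $H+1$. A policy may depend on the history of the current episode. Every policy satisfies $V_1^*(s_1)-V_1^\pi(s_1)=\mathbf E^\pi\sum_h\Delta_h(s_h,a_h)$. The regret is $\sum_{k\le K}(V_1^*-V_1^{\pi_k})(s_{1,k})$.

An adversary who knows the MDP picks the initial states $s_{1,k}$. It is *oblivious* if it fixes them in advance, and *adaptive* if it may use everything that happened in earlier episodes.

### 3.2 Oracle Access

Given $w\in\mathbb R^d$, the oracle returns an action maximizing $\langle\phi(s,a),w\rangle$ at the *current* state $s$, together with its feature vector. Ties are broken in a fixed order. The learner sees states only through this oracle. Maximizing $\mathcal V(\phi(s,a))$ takes $|\mathcal V|$ calls.

As in [GBM+24], space counts real numbers. Arithmetic, square roots, and random draws have unit cost. A scan of $\mathcal A$ implements one call in time $O(d|\mathcal A|)$ and space $O(d)$.

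## 4 Technical Contributions

### 4.1 Background: LSVI-UCB

LSVI-UCB regresses the value estimate of step $h+1$ on the features of step $h$. It stores old states because their targets change whenever that estimate does.

One could restart the regression at each change instead. However, each restart produces about $d\iota$ new estimates, each of which forces a restart one step earlier. The resulting bound on restarts is exponential in $H$. We avoid this by passing estimates backward only after they have made measurable progress.

### 4.2 LSVI With Delayed Publication

We will need to solve more general Bellman equations than those of the MDP. A *task* consists of:

- a closed interval contained in $[-B,B]$, with $\mathrm{clip}$ denoting projection onto it;
- a flag $\chi\in\{0,1\}$ with $\chi\le B$;
- finite sets $\mathcal V_h\subset\mathbb R^d$;
- offsets $o_h:\mathcal S\to\mathbb R\cup\{+\infty\}$, computable at the current state.

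Its solution is
$$q_h(s,a)=o_h(s)+\mathcal V_h(\phi(s,a))+\chi r_h(s,a)+\mathbb P_hW_{h+1}(s,a),\qquad W_h(s)=\mathrm{clip}\big(\max_aq_h(s,a)\big).$$
The *basic task* has interval $[0,H]$, $B=H$, $\chi=1$, $\mathcal V_h=\{0\}$, and $o_h=0$. Its solution is $(Q^*,V^*)$.

For an accuracy $\varepsilon\in(0,B]$, put
$$\gamma=c_1B\sqrt{d\iota},\quad\kappa=\frac{\varepsilon}{2H+1},\quad t_h=2(H+1-h)\kappa,\quad\tau=\frac{16\gamma^2d^2\iota}{\kappa},\quad\psi_h(x)=(x-t_h)\mathbf 1[x\ge t_h+\kappa].$$

A *record* of step $h$ is a triple $(\overline u,\underline u,\Sigma)$. At a state $s$, it *proposes* an action maximizing $\mathcal V_h(\phi)+\langle\phi,\overline u\rangle+\gamma\mathcal X_\Sigma(\phi)$. This takes $2d|\mathcal V_h|$ calls. With $\phi$ the feature vector of that action, its upper and lower *endpoints* are
$$\mathrm{clip}\big(o_h(s)+\mathcal V_h(\phi)+\langle\phi,\overline u\rangle+\gamma\mathcal X_\Sigma(\phi)\big),\qquad\mathrm{clip}\big(o_h(s)+\mathcal V_h(\phi)+\langle\phi,\underline u\rangle-\gamma\mathcal X_\Sigma(\phi)\big).$$
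Its *width* is the positive part of their difference.

Some records are marked *published*. Let $G_h(s)$ be the smallest width of a published record. Let $\overline W_h(s),\underline W_h(s)$ be the endpoints of the earliest published record attaining it.

- The state is *settled* if $G_h(s)<t_h+\kappa$. Its *certificate* is the earliest published record of width below $t_h+\kappa$. A certificate never changes, and its width is below $\varepsilon$.
- Otherwise the state is *open*, and the algorithm *requests* the action proposed by the newest record, published or not. We write $\widetilde G_h(s)$ for the width of that record.

> **Algorithm 1: Certify.**
>
> Each step $h$ starts with the published record $(0,0,I)$, a counter $J_h=0$, and an empty ridge regression with Gram matrix $\Sigma_h=I$. When fed an episode in which its requests were obeyed, the algorithm does the following. All function values are those in force during the episode.
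>
> 1. For every $h$ at which $s_h$ was open:
>    - Add $\phi(s_h,a_h)$ to the regression, with the two targets $\chi\hat r_h+\overline W_{h+1}(s_{h+1})$ and $\chi\hat r_h+\underline W_{h+1}(s_{h+1})$.
>    - Add $\big(\psi_h(G_h(s_h))-\psi_h(\widetilde G_h(s_h))\big)_+$ to $J_h$.
>    - If $\det\Sigma_h$ has more than doubled since the newest record, create a record from the two ridge solutions and $\Sigma_h$.
> 2. For every $h\ge2$ with $J_h\ge\tau$: publish all records of step $h$, reset $J_h$, and restart the regression of step $h-1$ with a new record $(0,0,I)$.
> 3. Publish all records of step 1.

**Proposition 2.** Feed Certify at most $K$ episodes, with adaptive initial states and arbitrary actions at settled states. With high probability:

(i) For every record and state, with $a$ the proposed action, the lower endpoint is at most $\mathrm{clip}(q_h(s,a))$ and the upper endpoint is at least $W_h(s)$.

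(ii) The sum of $\varepsilon+G_h+\widetilde G_h$ over all visits to open states is $O(d^4H^6B^2\iota^3/\varepsilon)$.

(iii) Each step creates $O(d^2H^2\iota^2)$ records.

*Proof.* **Validity.** Between restarts, a regression has fixed target functions, whose true parameters have norm at most $2B\sqrt d$. By Lemma 1(c), both ridge solutions are within $\gamma$ of these parameters in the norm $\|\cdot\|_{\Sigma_h}$. Part (i) follows from (1) by backward induction on $h$.

The same bounds and Lemma 1(d) show that at an open visit
$$\widetilde G_h(s_h)\le\mathbb P_hG_{h+1}(s_h,a_h)+z,\qquad z=4\gamma\sqrt{2d}\,\|\phi(s_h,a_h)\|_{\Sigma_h^{-1}}.$$
Let $\Psi_h=\psi_h\circ G_h$. We have $t_h=t_{h+1}+2\kappa$ and $(G_{h+1}-t_{h+1}-\kappa)_+\le\Psi_{h+1}$. Jensen's inequality and $(z-\kappa)_+\le z^2/(4\kappa)$ give
$$\psi_h(\widetilde G_h)\le(\widetilde G_h-t_h)_+\le\mathbb P_h\Psi_{h+1}+z^2/(4\kappa).\tag{2}$$
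By Lemma 1(d), the last term sums to at most $\tau$ between two restarts.

**Few publications imply small widths.** Let $N$ be a sufficiently large constant times $dH^2\iota$, rounded up. Stop the run after the first episode, if any, in which some step $h\ge2$ publishes for the $N$th time. Over this run, define
$$D_h=\sum\Psi_h(s_h),\qquad\bar D_{h+1}=\sum\mathbb P_h\Psi_{h+1}(s_h,a_h).$$

The increments of $J_1$ are zero. For $h\ge2$, those of $J_h$ total at most $N(\tau+2B)\le2N\tau$. So (2) gives $D_h\le3N\tau+\bar D_{h+1}$. Lemma 1(a) with $\eta=1/H$ gives $\bar D_h\le(1+1/H)D_h+\tau$. Since $\bar D_{H+1}=0$,
$$\bar D_h\le11HN\tau,\qquad D_h\le14HN\tau.\tag{3}$$

**Small widths imply few publications.** Suppose step $h\ge2$ does publish $N$ times. These publications split the run into $N$ phases. Let $f_j$ be the function $\Psi_h$ during phase $j$, and let $f_{N+1}$ be its final value. Then $f_1\ge\dots\ge f_{N+1}\ge0$. Let $X_j$ be the sum of $\phi(s_{h-1},a_{h-1})$ over phase $j$, and let $y_j=\mu_{h-1}(f_j-f_{j+1})$.

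In each episode of phase $j$, the increment of $J_h$ is a predetermined function of $s_h$. This function is at most $f_j-f_{j+1}$, because the newest record is published when the phase ends. The increments total at least $\tau$, so Lemma 1(a) gives $\langle X_j,y_j\rangle\ge\tau/4$.

Call phase $j$ *good* if $\langle X_j,\mu_{h-1}f_j\rangle\le A:=22H\tau$. By (3), at least $N/2$ phases are good. For a good $j$, the numbers $\langle X_j,y_i\rangle$ with $i>j$ are nonnegative and sum to at most $A$. Put
$$M_j=(A/K)^2I+\sum_{\text{good }i>j}y_iy_i^\top.$$
Then $\|X_j\|^2_{M_j}\le2A^2$. By Cauchy–Schwarz, $\|y_j\|^2_{M_j^{-1}}\ge\tau^2/(32A^2)=\Omega(H^{-2})$.

Apply Lemma 1(d) to the good phases in decreasing order. Since $\|y_j\|\le2B\sqrt d\le A\sqrt d$ and there are at most $K$ phases, we get $N=O(dH^2\iota)$. This contradicts the choice of $N$.

Hence the run is never stopped. Each regression creates $O(d\iota)$ records between restarts, which proves (iii). Each open visit has $\Psi_h\ge\kappa$, so there are $O(H^2N\tau/\kappa)$ of them. By (2), (3), and $t_h\le\varepsilon$, the sum in (ii) is $O(H^3N\tau)$, as claimed. ∎

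Run Certify on the basic task and play the certificate's proposal at settled states. The gaps $\Delta_h$ then total at most $KH\varepsilon+\widetilde O(d^4H^8/\varepsilon)$. Optimizing $\varepsilon$ and applying Lemma 1(a) gives regret $\widetilde O(d^2H^{9/2}\sqrt K)$.

### 4.3 LSVI With Interleaved Levels

To reach the minimax rate, we confine the cost of Certify to lower-order terms. One instance settles a reference $R\approx V^*$. Since certificates never change, a regression on $\hat r+R$ need never restart. Other instances plan in the residual problem, whose values are tiny. Several levels run side by side, each planning with the estimate of the level below.

Assume $K\ge(64d^4)^3$. For smaller $K$, every policy meets the regret bounds below. Put
$$L=\lceil\alpha\log_2d\rceil,\qquad\varepsilon=\frac1{d^2HK^{1/3}},\qquad\varepsilon'=K^{-1/2},\qquad C_l=64^{L-l}H\varepsilon,$$
$$\lambda=\frac1{4dH^2},\qquad\beta=c_2\sqrt{d\iota},\qquad\Xi=\frac{c_3d^4H^8\iota^3}{\varepsilon}.$$
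Note that $\varepsilon'\le C_L\le C_0\le64dK^{-1/3}\le1$.

There are levels $l=0,\dots,L$, and the *source* of level $l$ is $l^-=\max(l-1,0)$. Each level has a *wide* mode, with probability $p_{l,\rm wide}=p$. Each level $l\ge1$ also has a *narrow* mode, with probability $p_{l,\rm narrow}=4^lp$. Here $p=\Theta(d^{-2\alpha})$ makes the probabilities sum to one.

Level $l$ maintains four kinds of objects. We omit the superscript $l$ when it is clear.

**Reference.** This is an instance of Certify on the basic task, with accuracy $\varepsilon$. Let $R_h(s)$ be the lower endpoint of the certificate if $s$ is settled, and $\underline W_h(s)$ otherwise.

**Regressions.** Episodes are labeled *control* or *measurement*. Each step has three weighted ridge regressions with regularizer $\lambda$:

| Episodes | Gram matrix | Target | Solution |
|---|---|---|---|
| control | $\Lambda_h$ | $\hat r_h+R_{h+1}(s_{h+1})$ | $\tilde w_h$ |
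| control | $\Lambda_h$ | $R_{h+1}(s_{h+1})^2/H$ | $\tilde z_h$ |
| measurement | $\widehat\Lambda_h$ | $\hat r_h+R_{h+1}(s_{h+1})$ | $\hat w_h$ |

A target is computed once, when its sample arrives. The weight $\omega$ of a feature vector $\phi$ uses earlier control episodes only:
$$n=\|\phi\|_{\Lambda_h^{-1}},\qquad\hat v=H\langle\phi,\tilde z_h\rangle-\mathrm{clip}_{[0,H]}(\langle\phi,\tilde w_h\rangle)^2,$$
$$\sigma^2=\max(H,\ \hat v+7H+3H\beta n),\qquad\omega=\min\big(\sigma^{-2},(\Xi n)^{-1}\big).$$

**Snapshot.** A snapshot stores copies $w_h^{\rm snap}=\hat w_h$ and $\Lambda_h^{\rm snap}=\Lambda_h$ for all $h$. It draws fresh standard Gaussian vectors $g_{h,j}$ and sets
$$\mathcal G_h^{\rm wide}=17\beta\,\mathcal X_{\Lambda_h^{\rm snap}},\qquad\mathcal G_h^{\rm narrow}=\{\pm c_4\iota F_{\Lambda_h^{\rm snap}}g_{h,j}:1\le j\le\lceil c_4\iota\rceil\}.$$
The associated radii are $\beta_{\rm wide}=26\sqrt d\,\beta$ and $\beta_{\rm narrow}=c_5\sqrt{d\iota^3}$.

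**Planners.** Each mode $m$ has an instance of Certify with accuracy $\varepsilon'$. Its task has interval $[-2C_l,2C_l]$, $B=2C_l$, $\chi=0$, and
$$\mathcal V_h=w_h^{{\rm snap},l^-}+\mathcal G_h^{l,m}.$$
Its offset is $-R_h^{l^-}(s)$ if $s$ is settled in the references of both $l$ and $l^-$, and $+\infty$ otherwise. An infinite offset gives width zero. So a planner and the reference of its level never both make a request.

> **Algorithm 2: LSVI with interleaved levels.**
>
> Take a snapshot at every level. Then, in each episode:
>
> 1. Receive the initial state. Draw $(l,m)$ with probability $p_{l,m}$. The rest of the episode uses the objects of level $l$ and the planner of mode $m$.
> 2. For $h=1,\dots,H$:
>    - If the reference or the planner makes a request, obey it.
>    - Otherwise, take the proposal of the planner's certificate, with feature vector $\phi$. Compute its *charge* $\ell=(R_h(s_h)-\langle\phi,\tilde w_h\rangle-\varepsilon-3\beta_mn)_+$.
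>    - Accept and play it if $\ell$ plus the charges already accepted in this episode is at most $20C_l$. If not, *veto* it and play the proposal of the reference's certificate.
> 3. Label the episode control or measurement by a fair coin, and update the corresponding regressions. Feed a control episode to the reference and to the planner that was used.
> 4. If the reference published a new record, or some $\det\Lambda_h>2\det\Lambda_h^{\rm snap}$, take a snapshot at level $l$. In that case, replace the planners of levels $l$ and $l+1$ by new instances.

**Theorem 3.** Let $\alpha\in[0,1/2]$. With probability at least $1-\delta$, Algorithm 2 stores $\widetilde O(d^4H^3)$ numbers, and uses $\widetilde O(d^4H^2)$ oracle calls and $\widetilde O(d^5H^2)$ operations per step. Its regret is
$$\widetilde O\big(d^{3/2-\alpha}\sqrt{H^3K}+(dH)^{10}K^{1/3}\big)\quad\text{if the adversary is oblivious,}$$
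$$\widetilde O\big(d^{3/2+\alpha}\sqrt{H^3K}+(dH)^{10}K^{1/3}\big)\quad\text{if the adversary is adaptive.}$$

The algorithm is not told which adversary it faces. The resource bounds can be made unconditional by switching to a fixed action if they would be exceeded.

The proof uses four lemmas, proved in Appendix A. Each holds with high probability, at all levels and times. Only Lemma 5(ii) needs an oblivious adversary.

Let $R_h^\circ$ equal $R_h$ on settled states and $V_h^*$ on open ones. Thus $0\le V_h^*-R_h^\circ\le\varepsilon$. Put
$$w_h=\theta_h+\mu_hR^\circ_{h+1},\qquad z_h=\mu_h\big[(R^\circ_{h+1})^2\big]/H,\qquad v_h=\mathbb P_h\big[(V^*_{h+1})^2\big]-(\mathbb P_hV^*_{h+1})^2.$$

**Lemma 4.** We have $\Lambda_h/8\preceq\widehat\Lambda_h\preceq8\Lambda_h$. The errors $\tilde w_h-w_h$, $\tilde z_h-z_h$, and $\hat w_h-w_h$ have $\Lambda_h$-norm at most $\beta$. Moreover, $v_h+H\le\sigma^2\le v_h+13H+6H\beta n$.

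Let $\xi_h^l=w_h^{{\rm snap},l}-w_h^l$, which is constant between snapshots. Define the *bonus* by $b_h^{l,m}=\mathcal G_h^{l,m}(\phi)$ for $l\ge1$. Level 0 is its own source, so there we include its error and set $b_h^{0,\rm wide}=\mathcal G_h^{0,\rm wide}(\phi)+\langle\phi,\xi_h^0\rangle$.

With high probability all $\|g_{h,j}\|$ are $O(\sqrt{d\iota})$. Then (1), Lemma 1(d), and Lemma 4 give
$$0\le b_h^{l,m}\le\beta_mn,\qquad b_h^{l,\rm wide}\ge16|\langle\phi,\xi_h^l\rangle|.\tag{4}$$

For functions $f_h(s,a)\ge0$, define $U^l[f]$ backward in $h$. It equals $C_l$ at states that are open in the reference of level $l$. Elsewhere,
$$U_h(s)=\min\Big(C_l,\ \max_a\,(f_h-2\Delta_h+\mathbb P_hU_{h+1})(s,a)\Big).$$
It takes values in $[0,C_l]$ and is monotone in $f$. We measure estimation error by $E^l=U^l[\,16|\langle\phi,\xi^l\rangle|\,]$, with $E^{-1}=0$. We measure the bonus still available by $U^{l,m}=U^l[b^{l,m}]$.

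**Lemma 5.** (i) $E^l\le U^{l,\rm wide}$. (ii) If the adversary is oblivious and $l\ge1$, then $E_1^l(s_{1,k})\le U_1^{l,\rm narrow}(s_{1,k})+1/K$ for all $k$.

Define the *cost* of an episode in mode $(l,m)$ as
$$H\varepsilon'+\sum_h\Big(\beta_mn_h+(\widetilde G_h(s_h)+3C_0)\,\mathbf 1[\text{reference requests}]+3H\,\mathbf 1[\text{planner requests}]\Big).$$
Here $n_h$ belongs to the action played and $\widetilde G_h$ to the reference. Let $\pi_k^{l,m}$ be the policy that episode $k$ follows if $(l,m)$ is drawn. Let $\mathrm{cost}_k^{l,m}$ be its expected cost from $s_{1,k}$.

**Lemma 6.** In episode $k$, at the state $s_{1,k}$,
$$U_1^{l,m}\le\tfrac14E_1^{l-1}+\mathrm{cost}_k^{l,m},\qquad V_1^*-V_1^{\pi_k^{l,m}}\le6E_1^{l-1}+26\,\mathrm{cost}_k^{l,m}.$$

**Lemma 7.** $p_{l,m}\sum_k\mathrm{cost}_k^{l,m}=\widetilde O\big(\beta_m\sqrt{dH^3p_{l,m}K}+d^9H^{10}K^{1/3}\big)$.

*Proof of Theorem 3.* We have $\beta_{\rm wide}=\widetilde O(d)$, $\beta_{\rm narrow}=\widetilde O(\sqrt d)$, and $p=\Theta(d^{-2\alpha})$. So every quantity in Lemma 7 is at most
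$$M=\widetilde O\big(d^{3/2-\alpha}\sqrt{H^3K}+d^9H^{10}K^{1/3}\big).$$
Let $e_l=\sum_kE_1^l(s_{1,k})$, where the $k$th term uses the function in force in episode $k$. Apply Lemma 1(a) to the draws of $(l,m)$, and then Lemma 6. This bounds the regret by
$$O\Big((L+1)M+\sum_{l=0}^{L-1}4^lp\,e_l\Big).\tag{5}$$

For any adversary, Lemmas 5(i) and 6 give $e_l\le e_{l-1}/4+M/p$. Hence $e_l\le2M/p$, and (5) is $\widetilde O(M/p)$. This is the adaptive bound.

For an oblivious adversary, we still have $pe_0\le M$. For $l\ge1$, Lemmas 5(ii) and 6 give
$$4^lp\,e_l\le4^{l-1}p\,e_{l-1}+M+1.$$
Hence (5) is $O((L+1)^2M)$. This is the oblivious bound.

At any time there are $O(L+1)$ instances of Certify. Each holds $\widetilde O(d^2H^2)$ records for each $h$, and a record has $O(d^2)$ numbers. A step consults at most three instances. Evaluating a record takes $\widetilde O(d^2)$ calls, with $O(d)$ operations per call.

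Values needed for updates are computed while their state is current, and occupy $O(dH)$ numbers. Each regression keeps only its Gram matrix and right-hand side. The updates after an episode take $\widetilde O(d^3H)$ operations. ∎

If the oracle is implemented by a scan, Algorithm 2 has time $\widetilde O_d(|\mathcal A|K)$, space $\widetilde O_d(1)$, and regret $\widetilde O_d(\sqrt K)$. This improves all three bounds of [GBM+24] for every $\rho\in(0,1)$.

### 4.4 Optimality of the Trade-Off

For the lower bound, we also let the learner ask for $\phi(s,a)$ at the current state and any named action. Its space and computation are unlimited. As before, it cannot query past states.

**Theorem 8.** There is an absolute constant $c$ with the following property. Let $H\ge2$, $q\ge K$, $d\ge c\log(2q)$, and $R\ge Hd^3$. Suppose a learner makes at most $q$ queries in total, and has expected regret at most $R$ on every linear MDP against every oblivious adversary. Then, on some linear MDP with $2^{O(d)}$ actions, an adaptive adversary forces expected regret
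$$\Omega\Big(\frac{d^3H^2K}{R\log(2q)}\Big).$$

*Proof.* The notation in this proof is local. Put
$$n=d-2,\qquad\zeta=\big(8\log(2400q)\big)^{-1/2},\qquad\eta=\frac{(H-1)\zeta n^2}{3200R},\qquad g=\frac{\eta\zeta n}{300}.$$
The hypotheses give $\zeta\le1/2$, $\eta n\le1/4$, and $\eta\sqrt n\le g/2$. Draw $\vartheta$ from the standard Gaussian conditioned on $[-1,1]^n$.

**The MDP.** Two absorbing states have features $(0,1,0)$ and $(0,0,1)$. The measure $\mu_h$ gives them masses $(2\eta\sqrt n\,\vartheta,1,0)$ and $(-2\eta\sqrt n\,\vartheta,0,1)$. Rewards are deterministic, with $\theta_1=0$ and $\theta_h=(0,1,0)$ for $h\ge2$.

At every other state, an action is described by a pair $(x,z)$ and has feature vector $(x/(2\sqrt n),\frac12+z,\frac12-z)$. Either $\|x\|\le\sqrt n$ and $z=0$, or $(x,z)=(0,g)$. This is a linear MDP, and
$$Q_1^*=(H-1)\big(\tfrac12+z+\eta\langle x,\vartheta\rangle\big).$$

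The state $s_0$ has three kinds of actions:

- one *safe* action $(0,g)$;
- an action $(x,0)$ for each $x$ in a $\frac12$-net $\mathcal N$ of the unit sphere, with $|\mathcal N|\le5^n$;
- $4800q$ *blank* actions $(0,0)$, which come last in the tie-breaking order.

The state $s_{u,j}$ differs from $s_0$ only in that the $j$th blank is $(u,0)$.

**The oblivious run.** Let every episode start at $s_0$. Let $\mathcal F_k$ consist of the learner's seed and its observations before episode $k$, and let $m_k=\mathbf E[\vartheta\mid\mathcal F_k]$.

The likelihood is a product of positive affine functions. So the posterior is a standard Gaussian times a log-concave function. Such measures satisfy Gaussian concentration and the Gaussian Poincaré inequality [Led01]. Thus, for every unit vector $w$ and $t>0$,
$$\Pr[\langle w,\vartheta-m_k\rangle>t\mid\mathcal F_k]\le e^{-t^2/2},\qquad\mathrm{Var}(\langle w,\vartheta\rangle\mid\mathcal F_k)\le1.\tag{6}$$

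Every unsafe play costs at least $(H-1)g/2$. So the expected number of unsafe plays is at most $2R/((H-1)g)$.

A safe play reveals nothing about $\vartheta$. An unsafe play reveals a bit whose mean lies in $[\frac14,\frac34]$. Bounding relative entropy by $\chi^2$-divergence and using (6), this bit carries at most $16\eta^2/3$ nats. By the chain rule, the mutual information between $\vartheta$ and $\mathcal F_k$ is at most $32\eta^2R/(3(H-1)g)=n$.

The prior density is at most 1, so the conditional differential entropy of $\vartheta$ is at least $-n$. Since Gaussians maximize entropy for a given second moment,
$$\mathbf E\|\vartheta-m_k\|^2\ge n/(2\pi e^3)\ge n/150.\tag{7}$$

**The adaptive run.** Now the adversary computes $m_k$ from past actions and outcomes by the same Bayes formula. It starts episode $k$ at $s_{u_k,j_k}$, where $u_k=\zeta(\vartheta-m_k)$ and $j_k$ is uniform.

Couple the two runs through $\vartheta$, the seed, and the transition noise. We have $\max_{x\in\mathcal N}\langle w,x\rangle\ge\|w\|/2$ for all $w$. So the learner's two views coincide unless one of the following happens at the first step of some episode $k$ of the oblivious run:

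- An oracle query, with first $n$ coordinates $w$, has $\langle w,u_k\rangle>\|w\|/2$.
- The blank $j_k$ is evaluated or played.

These queries and plays are determined by $\mathcal F_k$. By (6), the total probability of the two events is at most $qe^{-1/(8\zeta^2)}+2q/(4800q)=1/1200$.

When the views coincide, the gaps paid in the adaptive run total at least
$$X=(H-1)\sum_k\big(\eta\langle u_k,\vartheta\rangle-g\big),$$
computed in the oblivious run. We have $\mathbf E\langle u_k,\vartheta\rangle=\zeta\,\mathbf E\|\vartheta-m_k\|^2$, so (7) gives $\mathbf EX\ge(H-1)Kg$. Also, $X\le600(H-1)Kg$ always.

Gaps are nonnegative, so the expected regret is at least $(H-1)Kg/2$. This is the claimed bound, and some value of $\vartheta$ attains it. ∎

Fix $H\ge2$ and let $K$ be a sufficiently large power of $d$. Theorem 8 shows that oblivious regret $\widetilde O(d^{3/2-\alpha}\sqrt K)$ forces adaptive regret $\widetilde\Omega(d^{3/2+\alpha}\sqrt K)$. Theorem 3 with $\delta=1/K$ attains this pair.

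The range of $\alpha$ cannot be extended. The oblivious exponent cannot fall below 1, by the statistical lower bound. The adaptive exponent cannot fall below $3/2$, since every oblivious adversary is also adaptive.

## 5 Conclusion

Linear MDPs can be learned at the minimax rate on any fixed sequence of initial states, without storing states or scanning actions. Under oracle access, this rate has a price against adaptive adversaries, and we have determined that price in $d$ and $K$.

Our lower bound uses adaptivity only at the first step. It remains open whether later steps must pay too, which is the source of the gap of $H$ between our bounds. Reducing the lower-order term is also open.

## A Analysis of Algorithm 2

### A.1 Some Useful Results

The next two facts are standard, and we include their short proofs. The first uses barycentric spanners [AK08].

**Lemma 9.** For each $h$ there is a measure $\nu_{h+1}$ of mass at most $2d$ such that $\mathbb P_h(\cdot\mid s,a)\le\nu_{h+1}$ for all $(s,a)$.

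*Proof.* Choose a basis $\phi(s_i,a_i)$ of the span of all features, with absolute determinant at least half the supremum. By Cramer's rule, every feature vector has coefficients in $[-2,2]$ in this basis. By linearity, $\nu_{h+1}=2\sum_i\mathbb P_h(\cdot\mid s_i,a_i)$ works. ∎

**Lemma 10.** Let $\mathcal K\subseteq\mathbb R^d$ be closed, convex, and symmetric, with standard Gaussian measure at least $1/2$. Its gauge satisfies $\|\cdot\|_{\mathcal K}\le2\|\cdot\|$.

Moreover, let $y_i$ be independent and centered, with $\|y_i\|\le1$ and $\sum\mathbf Ey_iy_i^\top\preceq I$. For $t\ge2+\log d$, we have $\|\sum y_i\|_{\mathcal K}=O(t)$ with probability at least $1-e^{-t}$.

*Proof.* If $\mathcal K$ missed a point of norm at most $1/2$, it would lie in a slab of half-width $1/2$. Such a slab has measure below $1/2$. This proves the first claim.

Let $g$ be a standard Gaussian vector. Then $\|g\|_{\mathcal K}$ is a 2-Lipschitz function of $g$ with median at most 1. Gaussian concentration gives $\mathbf E\|g\|_{\mathcal K}^t\le O(t)^{t/2}$.

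Let $S=\sum y_iy_i^\top$. The matrix Chernoff bound [Tro12] gives $\Pr[\|S\|\ge x]\le de^{e-1-x}$. Hence $\mathbf E\|S\|^{t/2}\le O(t)^{t/2}$.

Let $\gamma_i$ be independent standard Gaussians. Symmetrization and Jensen's inequality give
$$\mathbf E\Big\|\sum y_i\Big\|_{\mathcal K}^t\le(2\pi)^{t/2}\,\mathbf E\Big\|\sum\gamma_iy_i\Big\|_{\mathcal K}^t\le(2\pi)^{t/2}\,\mathbf E\|S\|^{t/2}\,\mathbf E\|g\|_{\mathcal K}^t\le O(t)^t.$$
The middle step holds because, given the $y_i$, the sum is Gaussian with covariance $S\preceq\|S\|I$. Markov's inequality finishes the proof. ∎

### A.2 Proof of Lemma 4

Fix a level and a step $h$, and index the episodes of that level by $i$.

**Unsettled targets.** Let $\Gamma_i$ equal the reference's $G_{h+1}$ on states that are open in episode $i$, and zero elsewhere. In episode $i$ we have $|R_{h+1}-R^\circ_{h+1}|\le\Gamma_i$. At any later time, $R^\circ_{h+1}$ differs from its value in episode $i$ by at most $\Gamma_i$. Indeed, it changes only when an open state gets a certificate, whose width is smaller than $\Gamma_i$.

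Proposition 2(ii) bounds the sum of $\Gamma_i(s_{h+1})$ over control episodes. Apply Lemma 1(a) first to the labeling coins and then to the transitions. Summing over all episodes of the level, we get
$$2\sum_i\big(\Gamma_i(s_{h+1})+\mathbb P_h\Gamma_i(s_h,a_h)\big)\le\Xi.$$

Consider any of the three regressions. Let $\eta_i$ be the target of sample $i$, computed with $R^\circ$ in place of $R$, minus its conditional mean. Then $|\eta_i|\le2H$. The map $x\mapsto x^2/H$ is 2-Lipschitz on $[0,H]$. So, at any time, the normal equations read
$$(\text{Gram matrix})\cdot(\text{error})=\sum\omega_i\phi_i\eta_i+\sum\omega_i\phi_i\zeta_i-\lambda\cdot(\text{true parameter}),\qquad\sum|\zeta_i|\le\Xi.\tag{8}$$
Since $\Lambda_h$ only grows, $\omega_i\|\phi_i\|_{\Lambda_h^{-1}}\le1/\Xi$. The true parameter has norm at most $2H\sqrt d$. So each of the last two terms in (8) has $\Lambda_h^{-1}$-norm at most 1.

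**Concentration.** Call sample $i$ *valid* if its noises have conditional variance at most $8\sigma_i^2$. Validity is determined before the transition.

Let $T_0$ be a large constant times $d\iota$. Take a $1/(4HK)$-net of the Euclidean ball of radius $\sqrt{T_0/\lambda}$. For each net point $u$, apply two inequalities:

- Lemma 1(a), with respect to the labeling coins, to $\min(1,\omega_i\langle u,\phi_i\rangle^2)$ restricted to either label;
- Lemma 1(b), for each regression, to $\omega_i\langle u,\phi_i\rangle\eta_i$, replaced by zero unless the sample is valid and $2H\omega_i|\langle u,\phi_i\rangle|\le1$.

A union bound over the net costs $t=O(d\iota)$. We can choose $T_0$ to exceed $t$ by any fixed factor.

Suppose a net point has $\|u\|_{\Lambda_h}^2\le4T_0$ at the current time. Then all samples so far satisfy
$$\omega_i|\langle u,\phi_i\rangle|\le\frac{2\sqrt{T_0}}{\Xi}\le\frac1{2H},\qquad\omega_i\langle u,\phi_i\rangle^2\le\frac{4T_0}{\Xi\sqrt\lambda}\le1.$$
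So neither truncation by size is active. Each of $\|u\|^2_{\Lambda_h}$ and $\|u\|^2_{\widehat\Lambda_h}$ is therefore at most four times the other, plus $6t$. If all samples so far are valid, we also get $\langle u,\sum\omega_i\phi_i\eta_i\rangle=O(T_0)$.

Now round an arbitrary $u$ with $\|u\|^2_{\Lambda_h}=T_0$ to the net. This changes the two norms and the inner product by at most 1 each. It follows that $\Lambda_h/8\preceq\widehat\Lambda_h\preceq8\Lambda_h$. While all samples are valid, it also follows that $\|\sum\omega_i\phi_i\eta_i\|_{\Lambda_h^{-1}}=O(\sqrt{T_0})$. By (8), the three errors then have $\Lambda_h$-norm at most $\beta$.

**Validity.** These error bounds and $|V^*-R^\circ|\le\varepsilon\le1$ imply $|\hat v-v_h|\le3H\beta n+6H$. This gives the stated bounds on $\sigma^2$. The next sample then has noise variances at most $8v_h+8\le8\sigma^2$, so it is valid. Induction over episodes completes the proof. ∎

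### A.3 Proof of Lemma 5

Part (i) follows from (4) and monotonicity.

For (ii), fix $l\ge1$ and a time, and consider the snapshot of level $l$ taken at that time, if any. Write $E=E^l$ and $U=U^{l,\rm narrow}$. Fix $h$ and $s$, and put $D(a)=(-2\Delta_h+\mathbb P_hU_{h+1})(s,a)$. Call $s$ *bad* at step $h$ if
$$\max_a\big(16|\langle\phi(s,a),\xi_h^l\rangle|+D(a)\big)>\max_a\big(b_h^{l,\rm narrow}(s,a)+D(a)\big).\tag{9}$$

**Independence.** Condition on the following data up to the snapshot:

- all draws of levels, modes, and labels;
- all trajectories and Gaussians of the levels below $l$;
- the control trajectories and Gaussians of level $l$, except the vectors $g_{h,j}$ drawn for step $h$ in this snapshot;
- the measurement trajectories of level $l$, up to and including $(s_h,a_h)$.

The initial states are fixed, and the measurement data of level $l$ influence only higher levels. So the first three items determine every policy used at level $l$. Given those items, the measurement trajectories of level $l$ are independent runs of these policies.

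Hence the measurement noises $\eta_i$ at step $h$ remain independent and centered after conditioning on all four items. The conditioning fixes $D$, both Gram matrices of step $h$, and the features, weights, and validity of their samples.

**A fixed state is rarely bad.** Suppose these samples are valid and $\widehat\Lambda_h\succeq\Lambda_h/8$. Put $F=F_{\Lambda_h}$ and $y_i=F^{-1}\widehat\Lambda_h^{-1}\omega_i\phi_i\eta_i$. Then $\|y_i\|\le16H/\Xi\le1$ and $\sum\mathbf Ey_iy_i^\top\preceq64I$. On the event of Lemma 4, (8) gives $\|F^{-1}\xi_h^l-\sum y_i\|\le16$.

The function
$$f(v)=\max_a\big(c_4\iota|\langle\phi(s,a),Fv\rangle|+D(a)\big)$$
is convex and even. Let $f_0$ be its median under the standard Gaussian, and let $\mathcal K=\{f\le f_0\}$.

Apply Lemma 10 to the vectors $y_i/8$. Except with probability $\delta'$, it gives $16F^{-1}\xi_h^l/(c_4\iota)\in\mathcal K$. The left side of (9) is then at most $f_0$. The right side equals $\max_jf(g_{h,j})$, which is at least $f_0$ except with probability $2^{-c_4\iota}\le\delta'$.

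So the probability that $s$ is bad and the event of Lemma 4 holds is at most $2\delta'$.

**From one state to all policies.** Take $\nu_h$ from Lemma 9 for $h\ge2$. Let $\nu_1$ be counting measure on the initial states. By Fubini's theorem and Markov's inequality, with high probability the bad states at every step $h$ have $\nu_h$-measure at most $1/(2HK)$. In particular, no initial state is bad at step 1.

At a state that is not bad,
$$(E_h-U_h)_+(s)\le\max_a\mathbb P_h(E_{h+1}-U_{h+1})_+(s,a).$$
Bad next states contribute at most $C_l/(2HK)$ to the right side. Backward induction gives $E_1-U_1\le1/K$ at every initial state. ∎

### A.4 Proof of Lemma 6

Fix $k,l,m$. Write $C=C_l$, $b=b^{l,m}$, and $U=U^{l,m}$. Let $(q,W)$ be the solution of the planner's task. Put
$$Z=W+R^{\circ,l^-}-V^*\in[-3C,2C],\qquad Y=E^{l-1}/16\in[0,4C].$$
Let $x_h=\langle\phi,\xi_h^{l-1}\rangle$ if $l\ge1$, and let $x_h=0$ if $l=0$.

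At a state with finite offset, the definitions give
$$q_h(s,a)-W_h(s)=-\Delta_h+x_h+b_h+\mathbb P_hZ_{h+1}-Z_h(s).\tag{10}$$
If $Y_h(s)<4C$, then the definition of $E^{l-1}$ gives, for all $a$,
$$|x_h|\le\Delta_h/8+Y_h(s)-\mathbb P_hY_{h+1}.\tag{11}$$
For $l\ge1$, such a state is also settled in the source. For $l=0$, (11) is trivial.

**The planner sees the available bonus.** We claim that $Z_h+Y_h\ge U_h$, and use backward induction. If $Y_h(s)=4C$ or $W_h(s)=2C$, the left side is at least $C$. Otherwise the offset is finite and $W_h(s)\ge q_h(s,a)$ for all $a$. Then (10) and (11) give
$$Z_h(s)+Y_h(s)\ge b_h-2\Delta_h+\mathbb P_h(Z_{h+1}+Y_{h+1})$$
for all $a$, which proves the claim.

Define $\Phi=Z-3Y$. By the claim, $U-4Y\le\Phi\le2C$.

**Charges.** At a state settled in the reference, Lemma 4 shows that $R_h(s)-\langle\phi,\tilde w_h\rangle$ is within $\varepsilon+\beta n$ of $\Delta_h$. Since $\beta\le\beta_m$,
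$$\Delta_h-2\varepsilon-4\beta_mn\le\ell\le(\Delta_h-2\beta_mn)_+.\tag{12}$$
By Proposition 2(i), a reference request has gap at most $\widetilde G_h$, and the action played after a veto has gap at most $\varepsilon$. A planner request has gap at most $H$. Accepted charges total at most $20C$, and $H\varepsilon\le C$. So every trajectory satisfies
$$\sum_h\Delta_h\le22C+4\cdot(\text{its cost}).\tag{13}$$

**Clean steps.** Call step $h$ *clean* if no request is made and $Y_h(s_h)<C$. The offset is then finite, and $W_h\ge Z_h\ge-Y_h>-C$.

The planner's certified action has $\mathrm{clip}(q_h)\ge W_h-\varepsilon'>-2C$. Therefore it has $q_h\ge W_h-\varepsilon'$. Use (10), the inequality $x_h\le3|x_h|$, and (11). For this action we obtain
$$\tfrac58\Delta_h\le b_h+\varepsilon'+\mathbb P_h\Phi_{h+1}-\Phi_h(s_h).\tag{14}$$
Here $\Phi_h(s_h)\ge-4C$, so $\Delta_h\le2b_h+12C$. By (4) and (12), the charge at a clean step is at most $12C$.

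**Stopping.** Let $T$ be the first step that is not clean or has a veto, with $T=H+1$ if there is none. Let $S=\sum_{h<T}\Delta_h$. We claim that
$$\Phi_T(s_T)+C\,\mathbf 1[T\le H]\le\tfrac38S+3C\,\mathbf 1[\text{request at }T].$$
The left side is always at most $3C$. It is at most zero if $T=H+1$ or $Y_T(s_T)\ge C$. The only case left is a veto at a clean step. There the earlier charges exceed $8C$, so $S\ge8C$ by (12). This proves the claim.

Now sum (14) over $h<T$ and take expectations under $\pi_k^{l,m}$. Using $\Phi_1\ge U_1-E_1^{l-1}/4$, we obtain
$$U_1+\tfrac14\mathbf ES+C\Pr[T\le H]\le\tfrac14E_1^{l-1}+\mathrm{cost}_k^{l,m}.$$
This proves the first inequality of the lemma. By (13), the expected total gap is at most $\mathbf ES+22C\Pr[T\le H]+4\,\mathrm{cost}_k^{l,m}$. The second inequality follows. ∎

### A.5 Proof of Lemma 7

We first bound the realized cost over the control episodes of mode $(l,m)$. By Lemma 1(a), their number is $K'\le p_{l,m}K+O(\iota)$. All sums below run over these episodes and all steps.

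Since $V_h^*\ge\mathbb P_hV_{h+1}^*\ge0$, every policy satisfies
$$\mathbf E\sum_hv_h\le\mathbf E\sum_h\big(V_h^*(s_h)^2-(\mathbb P_hV_{h+1}^*)^2\big)\le2H\,\mathbf E\sum_h\big(V_h^*(s_h)-\mathbb P_hV_{h+1}^*\big)\le2H^2.$$
Lemmas 1(a) and 4 therefore give
$$\sum\sigma^2=O\Big(H^2K'+H^3\iota+H\beta\sum n\Big).$$

Each $\omega n^2$ is at most 1, so Lemma 1(d) gives $\sum\omega n^2=O(dH\iota)$. The definition of $\omega$ implies $n\le\sigma\sqrt\omega\,n+\Xi\omega n^2$. Applying Cauchy–Schwarz and solving for $\sum n$ yields
$$\sum n=\widetilde O\big(\sqrt{dH^3K'}+dH\Xi\big),\qquad\text{where }\Xi=\widetilde O(d^6H^9K^{1/3}).$$

The other parts of the cost are bounded as follows.

- The terms $H\varepsilon'$ total at most $H\sqrt{K'}$.
- By Proposition 2(ii), reference requests cost $O(\Xi C_0/\varepsilon)=\widetilde O(d^9H^{10}K^{1/3})$.
- By Proposition 2(iii) and the doubling rule, each level takes $\widetilde O(d^2H^3)$ snapshots. So the mode uses $\widetilde O(d^2H^3)$ planner instances. Each makes $\widetilde O(d^4H^6C_0^2K)=\widetilde O(d^6H^6K^{1/3})$ requests in the episodes it is fed. These requests cost $\widetilde O(d^8H^{10}K^{1/3})$ in total.

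Thus the realized cost is $\widetilde O(\beta_m\sqrt{dH^3K'}+d^9H^{10}K^{1/3})$.

Given the past and $s_{1,k}$, the contribution of episode $k$ to this total has mean $\frac12p_{l,m}\mathrm{cost}_k^{l,m}$. It is always $\widetilde O(d^{3/2}H^2)$, because $n\le\lambda^{-1/2}$. Lemma 1(a) transfers the bound from the realized total to the sum of these means. ∎
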